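# The Query Complexity of Robustly Learning Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan characterised the automatic classes of languages that are robustly learnable from queries, and left the complexity of such learning open. This paper determines which exponents that complexity can have. Let $n$ bound the length of the target's index. Some automatic class has membership query complexity $n^{\alpha+o(1)}$ iff $\alpha$ is either a rational number in $[0,1]$ or a limit-recursive real number greater than $1$. For $0<\beta\le 1$, some automatic class has query complexity $2^{n^{\beta+o(1)}}$ iff $\beta$ is limit-recursive. From exponent $1$ upwards, these rates are attained robustly. The upper bound holds for every translation of the class and for each of membership, subset and superset queries, while the lower bound holds for all types of queries combined. Learnability from polynomially many queries is $\Sigma^0_2$-complete. In contrast, a class with polynomially many indices always has a rational exponent, which can be computed from its automata. Finally, unless satisfiability has subexponential algorithms, some automatic class is robustly learnable from linearly many queries but is not learnable in polynomial time.

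**Keywords.** Inductive inference, query learning, robust learning, automatic structures, probabilistic automata, factorisation forests.

## 1 Introduction

In Angluin's model of learning from queries [2], a learner identifies a member of a known class of languages by asking questions about it. The central issue is how many questions it needs, and in particular whether polynomially many suffice.

Jain, Martin and Stephan [16] studied query learning as part of a theory of robust learning. They considered automatic classes, in which one finite automaton decides whether a given string belongs to the language with a given index. Such a class is robustly learnable if all its translations, that is, its images under certain inclusion-preserving operators, are learnable. Their characterisations for membership, subset and superset queries are first-order conditions, and hence decidable. They also showed that learnability from superset queries coincides with robust learnability from positive data. Their learners search exhaustively, and their paper closes by proposing to investigate the complexity of query learning.

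There is good reason to expect a simple answer. A regular set grows either exponentially or like an integer power of the length, and one can decide which. One might expect the same of the query complexity of an automatic class. We show instead that there is a sharp transition at linear complexity. Below it, the exponents for membership queries are exactly the rational numbers. Above it, they are all the numbers that recursion theory allows. Thus there are automatic classes of complexity $n^{\pi+o(1)}$, classes with a nonrecursive exponent, and classes of complexity strictly between polynomial and exponential.

Earlier work on the resources needed to learn automatic classes concerns the memory and update time of learners in the limit [6, 15], and the cost of fitting a finite sample [3]. For arbitrary finite classes, query complexity is approximated by combinatorial parameters [5, 12, 13], but these results do not say which rates a finite automaton can produce. Our classification has analogues in other subjects. Colcombet, Daviaud and Zuleger [7] obtained computable rational exponents for max-plus automata. Hochman and Meyerovitch [14] and Meyerovitch [18] characterised growth invariants of multidimensional shifts of finite type in recursion-theoretic terms.

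The closest technical precedent is the undecidability proof for probabilistic automata by Condon and Lipton [8], which checks repeated computations of a counter machine with Freivalds' equality test [10]; see Rote [21] for an exposition. We use this method, together with Rabin's encoding of binary fractions as probabilities [20] and an amplification related to those in [9, 11]. The additional difficulty here is that the number of queries must be controlled up to a factor $n^{o(1)}$, over all indices and all translations. The rationality theorem rests on Simon's factorisation forests [22]. The result on running time uses the amplification of small biases by formulas of constant depth [1, 4].

Section 2 fixes the definitions and Section 3 lists the main results. Section 4 turns games into robustly learnable classes. Sections 5 and 6 treat polynomial and intermediate rates. Section 7 treats classes with few indices and completes the classification. Section 8 deals with running time.

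## 2 Automatic classes, translations and queries

Alphabets are finite, and $\log$ is to base $2$. A relation on strings is *automatic* if a finite automaton recognises it when reading the padded arguments in parallel. An *automatic class* is a repetition-free family $\mathbf I=(L_i)_{i\in I}$ such that $I$ is regular and $\{(i,x):x\in L_i\}$ is automatic. We assume that $I$ has at least two elements.

**Fact 1 (see Khoussainov and Nerode [17]).** Automatic relations are effectively closed under first-order definitions. In particular, first-order sentences about them are decidable.

A *translator* for $\mathbf I$ is a first-order definable operator $\Phi$ on languages which preserves all inclusions, and also the noninclusions between members of $\mathbf I$. The family $(\Phi\langle L_i\rangle)_{i\in I}$ is a *translation* of $\mathbf I$ [16]. We only use that a translation is an automatic class in which $\Phi\langle L_i\rangle\subseteq\Phi\langle L_j\rangle$ iff $L_i\subseteq L_j$.

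For a target $L$, the *membership*, *subset*, *superset* and *equivalence* queries ask whether $x\in L$, $L_e\subseteq L$, $L_e\supseteq L$ and $L_e=L$, respectively, where $e\in I$. Answers are "yes" or "no" unless counterexamples are mentioned. The letter $T$ denotes a nonempty set of these types. We call $T$ *standard* if it contains one of the first three.

**Definition 2.** Let $Q_T(\mathbf I,n)$ be the least $q$ such that some strategy identifies every $L_i$ with $|i|\le n$ using at most $q$ queries with types in $T$. The queries may have any length. The class has *$T$-exponent* $\alpha$ if $Q_T(\mathbf I,n)=n^{\alpha+o(1)}$.

**Definition 3.** The class $\mathbf I$ is *robustly learnable with $f(n)$ queries* if the following holds for every translation and for each one of membership, subset and superset queries. Some recursive learner, which uses only that type and is given no bound on $|i|$, identifies the language with index $i$ within $f(|i|)$ queries.

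The class has *robust complexity* $n^{\alpha+o(1)}$ if it is robustly learnable with $n^{\alpha+o(1)}$ queries and $Q_T(\mathbf I,n)=n^{\alpha+o(1)}$ for every standard $T$. Other rates are treated likewise.

A real number is *limit-recursive* if it is the limit of a recursive sequence of rationals.

**Remark 4.** The number $Q_T(\mathbf I,n)$ is computable from $n$ and the automata for $\mathbf I$. Indeed, Fact 1 lets one decide which partitions of $\{i\in I:|i|\le n\}$ are induced by a query, after which finding an optimal strategy is a finite problem. Hence, if $Q_T(\mathbf I,n)$ is $n^{\alpha+o(1)}$ or $2^{n^{\beta+o(1)}}$, then $\alpha$ or $\beta$, respectively, is limit-recursive.

## 3 Overview of the main results

The first group of results describes the possible rates.

- Theorem 9 shows that every limit-recursive $\alpha\ge1$ is an exponent, and that it is attained robustly.
- Theorem 11 does the same for the rates $2^{n^{\beta+o(1)}}$ with $0<\beta\le1$.
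- Theorem 17 shows that every class with polynomially many indices has a computable rational exponent.
- Theorem 19 concludes that the exponents for membership queries are exactly the rationals in $[0,1]$ and the limit-recursive reals above $1$.

The second group concerns efficient learnability.

- Theorem 12 shows that learnability from polynomially many queries is $\Sigma^0_2$-complete, even among robustly learnable classes.
- Theorem 20 separates linear query complexity from polynomial time, under a hardness assumption on satisfiability.

## 4 Games and robust query learning

**Definition 5.** A *game* is an automatic relation "$x$ beats $s$ on $p$" between a nonempty *board* $p$ and two *moves* $x,s\in\Gamma^{|p|}$, where $|\Gamma|\ge2$. We require that, on every board, every $s$ is beaten by some $x$. The learner chooses $x$ and the adversary chooses $s$, simultaneously. The learner's optimal winning probability under mixed strategies is denoted by $\mathrm{val}(p)$.

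A *cover* of $p$ is a set of moves which contains, for every $s$, a move beating $s$. Let $\kappa(p)$ be the least size of a cover, and let $\mathrm{cost}(p)=-\log\mathrm{val}(p)$. We write $\kappa(n)$ and $\mathrm{cost}(n)$ for the maxima over boards of length at most $n$.

These quantities satisfy
$$1/\mathrm{val}(p)\le\kappa(p)=O(|p|/\mathrm{val}(p)).\tag{1}$$
For the first bound, play a uniformly random member of a cover. For the second, sample independently from an optimal strategy and take a union bound over all $s$.

We describe games by a finite-state referee, with the following conventions.

- Boards have a regular format. On other boards the learner always wins.
- A move may contain choices, such as marked positions, subject to regular constraints. Illegal choices by the learner lose.
- The referee may toss a bounded number of fair coins per letter. Each coin is the exclusive or of a bit of $x$ and a bit of $s$.

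Either player can make all coins fair and independent of all choices. So the value is that of the game with true coins. Until Section 8 the adversary supplies nothing but coin bits, and $\mathrm{val}(p)$ is the maximum, over the learner's choices, of the winning probability.

**Theorem 6.** *From a game one can construct an automatic class $\mathbf I$ which is robustly learnable with $O(n+\kappa(n))$ queries, and which satisfies $Q_T(\mathbf I,n)=\Theta(n+\kappa(n))$ for every standard $T$.*

**Proof.** For $n\ge2$, let $X_n$ be the set of *probes* $(x,j,a)$ with $x\in\Gamma^n$, $1\le j\le n$ and $a\in\Gamma$. Let $X_n'$ be a disjoint copy of $X_n$; primes will denote copies. Choose an alphabet $\Delta$ with $|\Delta|\ge2$ such that probes and boards of length $n$ are written as words in $\Delta^n$. For $t=1,2,3$, let $Y_n^t$ be a fresh copy of $\{1,\dots,n\}\times\Delta$. For $w\in\Delta^n$, let $[w]_t$ be the copy of $\{(j,w_j):1\le j\le n\}$ in $Y^t_n$. Put
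$$Y_n=Y_n^1\cup Y_n^2\cup Y_n^3,\qquad D_n=X_n\cup X_n'\cup Y_n,\qquad D_{<n}=\bigcup_{2\le m<n}D_m.$$
For a board $p$ and a move $s$ of length $n$, let
$$H(p,s)=\{(x,j,a)\in X_n: x\text{ beats }s\text{ on }p\text{ and }s_j=a\}.$$
This set is nonempty and determines $s$.

The languages of *level* $n$ are the following, for all $y\in Y_n$, all $z\in X_n$ and all $p,s$ of length $n$:

- $y^-=D_{<n}\cup\{y\}$ and $y^+=D_{<n}\cup(D_n\setminus\{y\})$;
- $z^-=D_{<n}\cup\{z\}\cup[z]_1$;
- $z^+=D_{<n}\cup(X_n\setminus\{z\})\cup X_n'\cup Y_n^1\cup Y_n^2\cup[z]_3$;
- $L(p,s)=D_{<n}\cup H(p,s)\cup(X_n'\setminus H(p,s)')\cup Y_n^1\cup[p]_2$.

Code the elements of $D_n$ and the indices of level $n$ by strings of length $n$, writing $j$ as a marked position. Membership is then an automatic relation. Each language of level $n$ meets $Y_n$ in a proper nonempty subset. The size of this subset distinguishes the five forms, and the subset itself determines $y$, $z$ or $p$. Hence the family is repetition-free.

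*Upper bound.* Suppose that $u$ belongs to some $Y_m$ and $L$ is any member of the class, or that $u\in X_n$ and $L=L(p,s)$ has level $n$. In both cases
$$u\in u^-\setminus u^+,\qquad u\in L\Rightarrow u^-\subseteq L,\qquad u\notin L\Rightarrow L\subseteq u^+.$$
So a subset query for $u^-$ or a superset query for $u^+$ decides whether $u\in L$, in any translation. One can also compute some $w\in\Phi\langle u^-\rangle\setminus\Phi\langle u^+\rangle$, and then $w\in\Phi\langle L\rangle$ iff $u\in L$. Thus a single query of any of the three types tests $u$.

The learner tests one element of each of $Y_2,Y_3,\dots$ until it receives a negative answer, say in $Y_m$. The level $n$ of the target is $m-1$ or $m$. Testing all elements of the corresponding sets $Y_{m-1}$ and $Y_m$ either identifies the target or shows that it is $L(p,s)$ for a known $p$. In the latter case, the learner computes a least cover of $p$. It tests $(x,1,a)$ for all $x$ in the cover and all $a\in\Gamma$, and so finds an $x$ which beats $s$. It then reads $s$ from the probes $(x,j,a)$. This takes $O(n+\kappa(p))$ queries in total.

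*Lower bound.* We use a sunflower argument in the manner of [2]. Fix $p$ of length $n$ and put
$$L_*=D_{<n}\cup X_n'\cup Y_n^1\cup[p]_2.$$
This language is not in the class. The *default response* to a query is the answer for $L_*$, together with a shortest counterexample for a negative answer to a subset, superset or equivalence query. We claim that every query has an *associated move* $x$ such that the default response is correct for $L(p,s)$ whenever $x$ does not beat $s$.

The languages $L_*$ and $L(p,s)$ differ only on $H(p,s)\cup H(p,s)'$. A membership answer, or a negative answer with a counterexample, depends on one string. If that string is a probe $(x,j,a)$ of level $n$ or its copy, take $x$; otherwise take any move. It remains to consider positive answers to subset and superset queries. The members of the class included in $L_*$ have a lower level or have the form $y^-$, and they are included in every $L(p,s)$. Those which include $L_*$ have a higher level or have the form $y^+$ or $z^+$. They include $L(p,s)$, except for $z^+$ with $z\in H(p,s)$. This proves the claim.

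Run a correct strategy with at most $q$ queries against the default responses. Every $s$ which is beaten by none of the associated moves is consistent with this run, so there is at most one such $s$. Hence $q+1\ge\kappa(p)$. Also $q=\Omega(n)$, as there are at least $2^n$ targets of level $n$. □

**Remark 7.** Drawing $s$ from an optimal adversary strategy, the same argument shows that a randomised learner making $q$ queries succeeds with probability at most $(q+1)\mathrm{val}(p)$. All lower bounds in Sections 5 and 6 come from small values. They therefore hold also for bounded-error learners which use all four types of queries with counterexamples.

## 5 Polynomial rates

The next lemma builds a game whose cost per block is a prescribed real number. It is essential that the boards attaining this cost have length $2^{o(K)}$, where $K$ is the number of blocks.

**Lemma 8.** *Let $r\ge2$ be an integer, let $(\alpha_m)$ be a recursive sequence of rationals in $[1/r,r]$, and put $\alpha=\limsup\alpha_m$. From $r$ and a program for the sequence, one can construct a game whose well-formed boards, called* rounds, *are nonempty lists of* blocks. *Writing $K(w)$ for the number of blocks of $w$, the following hold.*

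1. *For every $a>\alpha$ there is $d>0$ with $\mathrm{val}(w)\ge d\,2^{-aK(w)}$ for all rounds $w$.*
2. *For $K\ge2$ there are rounds $w_K$ with $K$ blocks such that $|w_K|\le2^{O(\sqrt K)}$ and $\mathrm{val}(w_K)\le2^{-a_KK}$, where $\limsup a_K=\alpha$. If $(\alpha_m)$ converges, then $a_K\to\alpha$.*

**Proof.** Choose a negative power of two $\eta$ with $2\eta\le2^{-r}$ and $2^{-1/r}\le1-\eta$. Compute $m$-bit binary fractions $q_m\in[0,1)$ such that
$$\eta+(1-\eta)q_m-2^{-\alpha_m}\to0.$$
Counter machines simulate Turing machines [19]. So there is a deterministic counter machine which runs forever and, for $m=1,2,\dots$, prints the bits of $q_m$, least significant first, followed by an end marker. Slow it down, using additional counters, by idling for at least $j$ steps after its $j$-th step. After $t$ steps of the slowed machine, all counters are $O(\sqrt t)$.

A *history of length $t$* is a list of $t\ge2$ configurations with counters written in unary. It starts with the initial configuration, and its states follow the program, given the displayed counters. This format is regular. A history is *true* if all counter updates are correct, and *false* otherwise. A block is a nonempty list of histories.

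While reading a history, the referee produces a random *output bit*. It keeps a working bit and a stored bit, both initially $0$. Each printed bit overwrites the working bit with probability $1/2$. An end marker copies the working bit to the stored bit and resets the working bit to $0$. At the end of the history, the output is set to $1$ with probability $\eta$, and to the stored bit otherwise.

For every history, the output is $1$ with probability at least $\eta$. For the true history of length $t$, call this probability $y_t$. It equals $\eta+(1-\eta)q_m$, where $q_m$ is the last fraction completely printed. Hence $\liminf y_t=2^{-\alpha}$, and $(y_t)$ converges if $(\alpha_m)$ does.

On a round, the learner chooses between two options. In the first, it marks one history and wins with probability $\eta^t$, where $t$ is the length of that history.

In the second, it marks one step and one counter in every history. Let $u$ be the new value of that counter prescribed by the program, and let $v$ be the displayed new value. Put $\lambda=\eta^2/2$ and
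$$E^+=\tfrac12(\lambda^{2u}+\lambda^{2v}),\qquad E^-=\lambda^{u+v}.$$
As in Freivalds' test, the referee can sample events of these probabilities by tossing coins along the two unary counters. For each history, a fair coin selects one of two trials.

- In the positive trial, the history *decides for* the learner if an event of probability $E^+$ occurs and the output bit is $1$.
- In the negative trial, the history *decides against* the learner if an event of probability $E^-$ occurs and the output bit is $0$.

All these experiments use separate coins. A block is won if its first decision is for the learner, or if it has no decision. The learner wins the round if it wins all blocks.

For a true history of length $t$ we have $E^+=E^-$, wherever the mark is. Given that this history decides, it decides for the learner with probability $y_t$. Moreover, it decides with probability $\lambda^{2u}/2\ge2^{-O(\sqrt t)}$. For a false history marked at an error, $E^+/E^-\ge1/(2\lambda)=\eta^{-2}$. The odds for the learner are then at least $1/\eta$, so the conditional probability is at least $1-\eta\ge2^{-\alpha}$.

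To prove 1, choose $t_0$ with $y_t\ge2^{-a}$ for all $t\ge t_0$. If $w$ has a history shorter than $t_0$, then the first option wins with probability at least $\eta^{t_0}$. Otherwise the learner takes the second option and marks an error in every false history. The blocks are then won independently, each with probability at least $2^{-a}$. So $d=\eta^{t_0}$ works.

To prove 2, let each block of $w_K$ consist of $2^{C\lceil\sqrt K\rceil}$ copies of the true history of length $K$. For a large constant $C$, a block has no decision with probability at most $1/K$, whatever the marks. The second option wins with probability at most $(y_K+1/K)^K$. So does the first, since $\eta\le y_K$. Take $a_K=-\log(y_K+1/K)$. □

To *sweep* a list of rounds means to toss a coin for every block, and to win if every round receives at least one head. A sweep wins with probability $\prod_w(1-2^{-K(w)})$.

**Theorem 9.** *For a real $\alpha\ge1$ and a standard $T$, the following are equivalent.*

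1. *$\alpha$ is limit-recursive.*
2. *Some automatic class has robust complexity $n^{\alpha+o(1)}$.*
3. *Some automatic class has $T$-exponent $\alpha$.*

**Proof.** Clearly 2 implies 3, and 3 implies 1 by Remark 4. Assume 1, and apply Lemma 8 to a sequence converging to $\alpha$. Let a board be a nonempty list of rounds. The learner either sweeps the list, or selects one round and plays the game of Lemma 8 on it. By Theorem 6 it suffices to show that $\kappa(n)=n^{\alpha+o(1)}$.

Fix $a>\alpha$ and a board $p$ of length at most $n$. If $\sum_w2^{-K(w)}\le1/2$, then the sweep wins with probability at least $1/2$, and $\kappa(p)=O(n)$ by (1). Otherwise some round $w$ satisfies $2^{-K(w)}>|w|/(2n)$. When $w$ is selected, the adversary's move outside $w$ is irrelevant. Applying (1) to $w$ alone and using $a>1$ gives
$$\kappa(p)=O\big(|w|\,2^{aK(w)}\big)=O\big(|w|^{1-a}n^a\big)=O(n^a).$$

Conversely, consider the board made of $K^22^K$ copies of $w_K$. Its length is at most $2^{K+O(\sqrt K)}$. The sweep wins with probability at most $e^{-K^2}$, and a selected round is won with probability at most $2^{-(\alpha-o(1))K}$. For every large $n$, such a board of length at most $n$ exists with $K=(1-o(1))\log n$. Thus $\kappa(n)\ge n^{\alpha-o(1)}$. □

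## 6 Intermediate rates and undecidability

**Lemma 10.** *From the data of Lemma 8 one can construct a game with the following properties.*

1. *If $\alpha<1$, then $\mathrm{cost}(n)=O(\log n)$.*
2. *If $\alpha>1$ and $\beta=(\alpha-1)/(2\alpha-1)$, then $\mathrm{cost}(n)\le n^{\beta+o(1)}$. For every $\beta'<\beta$, the inequality $\mathrm{cost}(n)\ge n^{\beta'}$ holds for infinitely many $n$, and for almost all $n$ if $(\alpha_m)$ converges.*

**Proof.** A *segment* is a nonempty list of rounds, and a board is a nonempty list of segments. In the first option, the learner selects a segment and sweeps it. In the second, it plays the game of Lemma 8 on all rounds, and wins if it wins at least one round in every segment.

Consider a board of length at most $n$ and cost $L\ge2$. For a segment $S$ with $m_S$ rounds, put
$$u_S=\sum_{w\in S}2^{-K(w)},\qquad v_S=\sum_{w\in S}\mathrm{val}(w).$$
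Since $1-x\ge4^{-x}$ on $[0,1/2]$, the first option shows that $u_S\ge L/2$ for every $S$. In the second option, the learner can win the segments independently, with probabilities at least $1-e^{-v_S}$. Call $S$ *easy* if $v_S\ge\ln(2n)$. All easy segments are won with probability at least $1/2$. As $L\ge2$, some segment is not easy.

If $\alpha<1$, then Lemma 8 with $a=1$ gives $v_S\ge dL/2$ for every $S$. Hence $L=O(\log n)$.

Now let $1<\alpha<a$. Lemma 8 and convexity give
$$v_S\ge d\,(L/2)^a\,m_S^{1-a}.\tag{2}$$
In particular, every segment is won with probability at least $n^{-O(1)}$. If $N$ segments are not easy, it follows that $L\le1+O(N\log n)$. One of these segments has $m_S\le n/N=O(n\log n/L)$. For it, (2) and $v_S<\ln(2n)$ yield
$$L^{2a-1}\le n^{a-1}(\log n)^{O(1)}.$$
Letting $a$ decrease to $\alpha$ proves the upper bound.

For the lower bound, let $1<a<\alpha$, take a large $K$ with $a_K\ge a$, and put $N=\lfloor2^{(a-1)K}/2\rfloor$. Form a board of $N$ segments, each consisting of $N2^K$ copies of $w_K$. A sweep wins with probability at most $e^{-N}$. In the second option, each segment is won with probability at most $N2^K2^{-aK}\le1/2$. So the cost is at least $N$, while the length is at most $2^{(2a-1)K+O(\sqrt K)}$. This applies to infinitely many $K$, and to almost all $K$ in the convergent case. Letting $a$ increase to $\alpha$ finishes the proof. □

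**Theorem 11.** *For $0<\beta\le1$ and a standard $T$, the following are equivalent.*

1. *$\beta$ is limit-recursive.*
2. *Some automatic class has robust complexity $2^{n^{\beta+o(1)}}$.*
3. *Some automatic class $\mathbf I$ satisfies $Q_T(\mathbf I,n)=2^{n^{\beta+o(1)}}$.*

**Proof.** Again only the implication from 1 to 2 needs proof. By Theorem 6 and (1), it suffices to find a game with $\mathrm{cost}(n)=n^{\beta+o(1)}$. Say that such a game *realises* $\beta$. A single coin toss realises $0$, and requiring a head at every letter realises $1$. For limit-recursive $\beta\in(0,1/2)$, apply Lemma 10 with $\alpha=(1-\beta)/(1-2\beta)$.

We show that if $\beta<1$ is realised, then so is $\beta^*=1/(2-\beta)$. The device of nesting a sum and a minimum is familiar from distance automata. Give the old game a blank letter which it ignores. A new board is a list $p_1,\dots,p_k$ of old boards. The learner must either select one $p_j$ and obtain a head at each of its letters, or win the old game on all of them. With $\ell=\min_j|p_j|$, the cost is
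$$\min\Big(\ell,\ \sum_j\mathrm{cost}(p_j)\Big).$$
For $\beta<b<1$ the sum is $O(n\ell^{b-1})$, so the cost is $O(n^{1/(2-b)})$. Conversely, let $\ell=\lfloor n^{\beta^*}\rfloor$, and take $\lfloor n/(\ell+1)\rfloor$ copies of a board of cost $\ell^{\beta-o(1)}$, padded to length $\ell$. This gives cost $n^{\beta^*-o(1)}$.

Finally, $1/(1-\beta^*)=1+1/(1-\beta)$. So every limit-recursive number in $(0,1)$ is reached in finitely many steps from a limit-recursive number in $[0,1/2)$. □

**Theorem 12.** *Let $T$ be standard. The problem whether $Q_T(\mathbf I,n)$ is polynomially bounded, given automata for $\mathbf I$, is $\Sigma^0_2$-complete. Hardness holds for robustly learnable classes which are promised either to be robustly learnable with polynomially many queries, or to satisfy $Q_T(\mathbf I,n)\ge2^{n^{1/4}}$ for infinitely many $n$.*

**Proof.** The condition $\exists k\,\forall n\,[Q_T(\mathbf I,n)\le(n+2)^k]$ is $\Sigma^0_2$ by Remark 4. For hardness we reduce from the $\Sigma^0_2$-complete problem whether a given r.e. set $W$ is finite. Let $\alpha_m=2$ if a new element enters $W$ at stage $m$, and let $\alpha_m=1/2$ otherwise. Apply Lemma 10 and then Theorem 6. If $W$ is finite, then $\alpha=1/2$, and $\kappa(n)$ is polynomially bounded by (1). If $W$ is infinite, then $\alpha=2$ and $\beta=1/3$, which gives the stated lower bound. □

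## 7 Sparse classes

An automatic class is *sparse* if it has only polynomially many indices of length at most $n$. Its languages, and hence the available membership queries, need not be sparse. We use two known results.

**Fact 13 (see [23]).** A regular set either has $2^{\Omega(n)}$ words of length at most $n$, or is effectively a finite union of sets $u_0v_1^*u_1\cdots v_k^*u_k$.

Given a morphism $h$ from words onto a finite monoid, we call $h(w)$ the *image* of $w$.

**Fact 14 (Simon [22]).** Every nonempty word has a factorisation tree, with its letters as leaves, whose height is bounded by a computable function of the size of the monoid. Every inner node either has two children, or has more than two children, all with the same idempotent image.

Choose $c\ge1$, and write $g\sim g'$ if $g=g'$, or if $g,g'\ge c$ and $g\equiv g'\pmod c$. For a suitable $c$, and for all its multiples, the lengths of the words with a given image form a union of $\sim$-classes. By adding the class of $|w|$ to $h(w)$, we may assume that they form exactly one class. We then call $h$ *normalised*. In that case, if a nonempty word has an idempotent image $e$, the lengths of the words with image $e$ are exactly the positive multiples of $c$.

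Fix a normalised $h$ and a vector of images $(m_0,\dots,m_r)$. A word *fits* $(g_0,\dots,g_r)$ if it equals $x_0\cdots x_r$, where $|x_a|=g_a$ and $h(x_a)=m_a$ for all $a$. We need to estimate how many vectors one word can fit.

**Definition 15.** A *pattern* is a finite list of items of three sorts.

- A *mark*.
- A *filler* $(m,f)$, where $f\ge1$ is the length of some word with image $m$.
- A *loop* $\langle(e,f),P,(e,f')\rangle$. Here $e$ is idempotent, the two outer items are fillers, and $P$ is a pattern of positive length and image $e$ which contains a mark.

The *length* $|P|$ and the *image* of a pattern are the sum of the lengths and the ordered product of the images of all its fillers. Its *size* is the number of its items, at all depths. Erasing the brackets and cutting at the marks yields its *image vector* and its vector of lengths, called its *gap vector*. Its *weight* is the product of $1+\min(f,f')/|P|$ over all its loops $\langle(e,f),P,(e,f')\rangle$.

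In what follows $r$ is bounded, and constants depend only on $h$ and on this bound. Let $\sigma$ be the bound on the size of the patterns built in the first part of the next proof. Put $c_1=512\sigma c$. Two numbers are *close* if they are equal, or if they are both at least $c_1$, congruent modulo $c$, and within a factor $2$ of each other.

Given $(g_0,\dots,g_r)$ with sum $G$, let $Z$ be the set of all vectors with sum $G$ whose entries are close to the corresponding $g_a$. Then
$$|Z|=\Theta\Big(\prod_a(1+g_a)\Big/(1+G)\Big).\tag{3}$$
For the upper bound, a largest entry is determined by the others. The lower bound is trivial if all entries are below $2c_1$. Otherwise fix a largest entry, increase each other $g_a\ge c_1$ by any multiple of $c$ up to $g_a/(2r)$, and compensate in the fixed entry.

**Lemma 16.** *Let $W$ be the largest weight of a pattern of size at most $\sigma$ with image vector $(m_0,\dots,m_r)$ and gap vector in $Z$. Let $W=0$ if there is no such pattern, and let $n\ge\max(G,4)$.*

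1. *Every word of length $G$ fits at most $W(\log n)^{O(1)}$ members of $Z$.*
2. *There is a distribution on words of length $G$ under which each member of $Z$ is fitted with probability $\Omega(W/|Z|)$.*

**Proof.** The case $G=0$ is immediate, so let $G>0$.

*1.* Take a tree for the word as in Fact 14. Replace every node with more than two children by a balanced binary tree over these children, called a *group*. All nodes of a group have the same idempotent image. The resulting tree has depth $O(\log n)$.

A fitted vector places $r$ marks in the word. Attach each mark to the next letter, or to the last letter if there is no next one. We build a pattern for each node of the original tree. A node without marks gives one filler. A marked leaf gives a filler with its marks on the appropriate sides. A marked binary node gives the concatenation of the patterns of its children.

Within a group with image $e$, proceed recursively from the root. At a marked node $v$, let $v'$ be the lowest node of the group which contains all marks of $v$. If $v'$ is a leaf of the group, let $P$ be its pattern as a node of the original tree. Otherwise both children of $v'$ are marked, and we let $P$ be the concatenation of their patterns. The parts of $v$ to the left and to the right of $v'$ are empty or have image $e$. Add fillers to $P$ for the nonempty parts, forming a loop if both are nonempty.

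The original tree has boundedly many marked nodes, and each group causes at most $2r$ recursive steps. So the size of the final pattern is bounded by a computable constant, which we take as $\sigma$. The pattern has the prescribed image vector, and its gap vector is the fitted vector.

Record the cases taken in this construction, the distribution of the marks among children and sides of leaves, the depth of each $v'$, and $\lfloor\log f\rfloor$ for each filler. There are $(\log n)^{O(1)}$ records. Given a record, the positions of the marks are determined from the top down, apart from the choice of each $v'$ within $v$.

If one side is empty, then $v'$ is determined by its depth. Otherwise the candidates for $v'$ have equal depth and are therefore disjoint. They have length $\Theta(|P|)$ and lie within distance $O(\min(f,f'))$ of a specified end of $v$. So there are $O(1+\min(f,f')/|P|)$ candidates. Hence each record belongs to $O(W)$ fitted members of $Z$.

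*2.* Assume $W>0$. Take a pattern of weight $W$ with filler lengths $f_1,\dots,f_k$, and put $F=\prod_j(1+f_j)$. A *variant* replaces each $f_j$ by a $\sim$-equivalent number in $[f_j/16,\,4\sigma f_j]$, keeping the total length $G$. It is a pattern with the same image vector.

We first show that each member of $Z$ is the gap vector of
$$\Omega\Big(F\Big/\prod_a(1+g_a)\Big)\tag{4}$$
variants. Let $g$ be a gap of the pattern, and let $g'$ be the desired gap. If $g<c_1$, then $g'=g$ and we change nothing. Otherwise $g'\ge c_1$, $g'\equiv g\pmod c$ and $g/4\le g'\le4g$. Reserve a longest filler of the gap. Keep the other fillers that are shorter than $32c$. Replace each remaining length $f$ by any of the $\Omega(f)$ congruent numbers in $[f/16,f/8]$. The unreserved fillers now have total length at most $32\sigma c+g/8\le3g/16$. The reserved filler takes the remainder, which lies in $[g/16,4g]$ and has the right residue. This proves (4).

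Next we assign a word to each variant. Fix words $w(m,f)$ of image $m$ and length $f$ whenever they exist, and let $w(e,0)$ denote the empty word. Marks contribute nothing, and a filler $(m,f)$ which is not an outer filler of a loop contributes $w(m,f)$. Consider a loop $\langle(e,f),P,(e,f')\rangle$, where the word $y$ of $P$ has length $\ell$. Write $f=a\ell+b$ and $f'=a'\ell+b'$ with $0\le b,b'<\ell$. The loop contributes
$$w(e,b)\,y^{a+1+a'}\,w(e,b').$$
These words exist because $f,f',\ell$ are multiples of $c$. Placing the marks in copy number $a+1$ of $y$ shows that the word of a variant fits its gap vector.

The word depends only on the *code* of the variant. The code lists $f+f'$ and $f\bmod\ell$ for each loop, and the lengths of all remaining fillers. To count codes, first choose these sums and lengths, which determine every $\ell$. They add up to $G$, so one of them, of order $G$, is determined by the rest. Then choose the residues. A loop with original lengths $f,f',\ell$ accounts for
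$$O\big(\max(f,f')\cdot\min(f,f',\ell)\big)=O\Big(\frac{ff'}{1+\min(f,f')/\ell}\Big)$$
choices. So there are $O\big(F/((1+G)W)\big)$ codes.

At most $2^\sigma$ variants share both a code and a gap vector. Indeed, working from outer to inner loops, the position of a mark leaves at most two possibilities for the copy of $y$ containing it. By (4) and (3), the word of a uniformly random code fits any given member of $Z$ with probability $\Omega(W/|Z|)$. □

**Theorem 17.** *For every sparse automatic class $\mathbf I$ and every $T$, there are a rational $\alpha$ and a constant $C$ such that, for all large $n$,*
$$n^\alpha(\log n)^{-C}\le Q_T(\mathbf I,n)\le n^\alpha(\log n)^C.$$
*The number $\alpha$ can be computed from the automata for $\mathbf I$.*

**Proof.** Decompose $I$ as in Fact 13. An index is described by a *mode*, which names a set of the decomposition, and by the *cuts* at the ends of its factors from $u_0,v_1^*,u_1,\dots$. Let $d$ bound the number of cuts.

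Write a query as its string or index, followed by any positive number of blanks, with its type on a second track. Treat all other words as queries that are always answered "no". There is a normalised morphism $h$ such that, for $|x|\ge|i|$, the answer to $x$ on $i$ depends only on the mode and on the images of the factors into which the cuts divide $x$. To obtain $h$, record the state transformations which a word induces when read alongside padding, or alongside any shift of the periodic words generated by the nonempty $u_a$ and $v_a$. Record also its length modulo the periods. Take $c$ to be a multiple of these periods and larger than all $|u_a|$. Whether cuts describe an index then depends only on the $\sim$-classes of their distances.

*Boxes.* A *layout* consists of two described indices and a nondecreasing list of positions in $[0,n]$. The list comprises the cuts of both indices and at most $2d+1$ further positions called *anchors*. Its first entry is an anchor at $0$, and its last entry is an anchor. A *zone* is the part of the list between consecutive anchors. We require that no zone contains cuts of both indices.

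The distances between consecutive entries are the *gaps*. Each zone has a gap vector and hence a set $Z$. The *box* $B$ of the layout is the product of these sets. Each element of $B$ describes a pair of indices of length at most $n$, and the two indices vary independently over $B$.

A *scheme* assigns images to all gaps and to the part beyond the last anchor, in such a way that the two answers differ. Let $\delta(B)$ be the maximum over all schemes of $\prod_{\text{zones}}W/|Z|$, or $0$ if there is no scheme. There are boundedly many schemes, so Lemma 16 gives the following.

(a) Every query separates at most a fraction $\delta(B)(\log n)^{O(1)}$ of the pairs in $B$.

(b) Some random query separates each pair in $B$ with probability $\Omega(\delta(B))$.

For (b), choose the words of the zones independently and append a fixed word with the final image. Any two distinct indices are separated by some query of each type. So by (a), a layout with distinct indices has $\delta(B)>0$. Conversely, if $\delta(B)>0$, then every pair in $B$ consists of distinct indices by (b). Let $\delta_n$ be the least positive value of $\delta(B)$. We show that $Q_T(\mathbf I,n)$ equals $1/\delta_n$ up to polylogarithmic factors.

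*Lower bound.* Take $B$ with $\delta(B)=\delta_n$, and let $\varepsilon$ be the bound in (a). Draw a pair uniformly from $B$. If a query is answered "yes" with probabilities $a$ and $b$ on the two indices, then $a(1-b)+b(1-a)\le\varepsilon$. The majority answer for the first index therefore excludes probability at most $2\varepsilon$ on either side. After fewer than $1/(2\varepsilon)$ such answers, an index survives on each side. The two form a pair in $B$, so they are distinct.

*Upper bound.* Let $S$ be a set of at least two indices of length at most $n$, each with a fixed description. Draw $i,j\in S$ independently and uniformly, and merge their cuts. Place anchors at $0$ and $n$. Between neighbouring cuts $z\le z'$ belonging to different indices, place an anchor at a multiple of $2^e$ in $[z,z']$, with $e\le\lceil\log n\rceil+1$ as large as possible. This multiple is unique. Given $e$, it can be obtained by rounding either $z$ or $z'$.

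Record the modes, the order of cuts and anchors, and the numbers $e$. Record each gap $g$ exactly if $g<c_1$, and otherwise record $g\bmod c$ and $\lfloor\log g\rfloor$. Some record occurs together with $i\ne j$ with probability $\pi\ge(\log n)^{-O(1)}$. Let $\pi_A$ be the probability of this event with anchor tuple $A$.

On this event, the anchor tuple is a fixed function of $i$, and also a fixed function of $j$. Let $\mu$ and $\nu$ be the distributions of these two functions. Independence gives $\pi_A\le\mu(A)\nu(A)$, so $\sum_A\sqrt{\pi_A}\le1$ by the Cauchy–Schwarz inequality. Since $\sum_A\pi_A=\pi$, some $A$ has $\pi_A\ge\pi^2$.

All layouts with this record and these anchors lie in the box of any one of them. By (b), some query separates $i$ and $j$ with probability $\Omega(\pi^2\delta_n)$. Either answer to this query removes a fraction $\Omega(\pi^2\delta_n)$ of $S$. As there are only $n^{O(1)}$ candidates initially, $(\log n)^{O(1)}/\delta_n$ queries suffice.

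*Rationality.* Call a gap *long* if it is at least $c_1$, and *short* otherwise. The *kind* of a layout consists of its modes, the order of cuts and anchors, the short gaps, and the residues of the long gaps. There are finitely many kinds, and they can be listed. Put $\xi=\log_ng$ for a long gap $g$, and $\xi=0$ for a short one. By (3), in each zone,
$$\log_n|Z|=\sum\xi-\max\xi+O(1/\log n).$$

The *shape* of a pattern is obtained by erasing its lengths. Call a filler *flexible* if its image belongs to words of infinitely many lengths. Fix a kind, a scheme and a zone. Call a shape of size at most $\sigma$ *usable* if the following hold.

- It has the prescribed image vector.
- Its fillers can be given lengths which produce each short gap.
- In each long gap, the fillers produce the right residue and one of them is flexible.

Every pattern counted in the definition of $W$ has a usable shape. Given a usable shape, assign numbers $\zeta\ge0$ to the flexible fillers in long gaps, so that the largest $\zeta$ in each long gap equals its $\xi$. Assign $\zeta=0$ to all other fillers.

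Up to $O(1/\log n)$, these assignments are exactly the possible logarithms to base $n$ of the filler lengths. In one direction, a longest filler of a gap has length within a constant factor of that gap. For the other, reserve a flexible filler with the largest $\zeta$ in each long gap $g$. Give every other filler of the gap an admissible length $\Theta(n^\zeta)$ not exceeding $g/(2\sigma)$, and give the remainder to the reserved filler.

Consequently $W>0$ iff a usable shape exists. In that case $\log_nW$ is, up to $O(1/\log n)$, the maximum over usable shapes and assignments of
$$\sum_{\text{loops}}\max\big(0,\ \min(\zeta_{\rm left},\zeta_{\rm right})-\zeta_{\rm inner}\big),$$
where $\zeta_{\rm inner}$ is the largest $\zeta$ in the inner pattern of the loop.

So whether $\delta(B)>0$ depends only on the kind $\tau$, and if it is positive, then
$$-\log_n\delta(B)=F_\tau(\bar\xi)+O(1/\log n).$$
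Here $\bar\xi$ lists the values $\xi$ of the long gaps, and $F_\tau$ is effectively first-order definable in $(\mathbb R,+,<,0,1)$. The function $F_\tau$ is Lipschitz, since a change of $\bar\xi$ can be followed by an equally small change of the $\zeta$. Every point of the unit cube is within $O(1/\log n)$ of the vector $\bar\xi$ of some layout of kind $\tau$ in $[0,n]$.

Therefore $1/\delta_n=\Theta(n^\alpha)$, where $\alpha$ is the largest value of the functions $F_\tau$ on their unit cubes. By effective quantifier elimination for $(\mathbb R,+,<,0,1)$, this number is rational and computable. □

**Example 18.** For integers $1\le a<b$, some sparse automatic class has exponent $a/b$ for membership queries.

**Proof.** An index $i$ encodes a number $k\ge0$ and numbers $1=g_0\le g_1\le\dots\le g_b$, by marking the positions $k$ and $k+g_t$ in a string of length $k+g_b$. A *key* is a tuple $(A_1,\dots,A_b)$ of finite sets of natural numbers, written as characteristic strings. It *passes test $t$* if $A_t$ meets $[k,k+g_{t-1})$ and is disjoint from $[k+g_{t-1},k+g_t)$. Let $L_i$ consist of the pairs of a key passing at least $a$ tests and a string which is length-lexicographically at most $i$. This is a sparse automatic class. Once such a key is found, binary search identifies $i$ with $O(\log n)$ queries.

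The $a$ smallest ratios $g_t/g_{t-1}$ have product at most $n^{a/b}$. The learner tries all $(\log n)^{O(1)}$ possibilities for these $a$ tests and for the numbers $e_t=\lfloor\log g_t\rfloor$. For test $t$, it tries the arithmetic progressions in $[0,n]$ with difference $2^{e_t+1}$ and with offset divisible by $2^{e_{t-1}}$. There are $O(g_t/g_{t-1})$ of them, and one passes. So $n^{a/b}(\log n)^{O(1)}$ keys suffice.

For the lower bound, put $q=\lfloor(n/2)^{1/b}\rfloor$ and $g_t=q^t$, and let $k$ range over $[0,q^b)$. Suppose that a key passes test $t$ at $k$ and at $k'$, where $k<k'\le k+g_t-g_{t-1}$. The element of $A_t$ which serves $k'$ lies in $[k,k+g_t)$, so $k'<k+g_{t-1}$. Thus, once the higher base-$q$ digits of $k$ are fixed, at most three values of the digit of weight $q^{t-1}$ allow test $t$ to be passed. Each key therefore passes $a$ tests for only $O(q^{b-a})$ values of $k$. Answering "no" forces $\Omega(q^a)=\Omega(n^{a/b})$ queries. □

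**Theorem 19.** *A real number is the exponent of an automatic class for membership queries iff it is a rational number in $[0,1]$ or a limit-recursive number greater than $1$.*

**Proof.** Finite classes have exponent $0$. The other listed numbers occur by Example 18 and Theorem 9. Conversely, every exponent is nonnegative, and is limit-recursive by Remark 4. A class which is not sparse has $2^{\Omega(n)}$ candidates by Fact 13, and so needs $\Omega(n)$ queries. Hence a class with exponent below $1$ is sparse, and its exponent is rational by Theorem 17. □

## 8 Queries versus time

The learner of Theorem 6 has to find a small cover. We now show that useful queries can be hard to find even when very few are needed.

**Theorem 20.** *For every rational $\theta>0$ there is an automatic class $\mathbf I$, robustly learnable with $O(n)$ queries, with the following property. If $\mathbf I$ is learnable in time polynomial in $n$, even from all four types of queries with counterexamples, then satisfiability of CNF formulas of length $m$ is decidable in time $2^{O(m^\theta)}$.*

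**Proof.** *The basic game.* A basic board consists of a header of some length $\ell$ and a nonempty list of rows. A row is a list of cells. Each cell has a sign in $\{+,-,0\}$ and some padding letters, and each row has a cell with a nonzero sign. Put $\varepsilon=2^{-\ell}$. For a cell $C$, let $\rho(C)$ be the product of $1-2^{-j}$ over the earlier cells of its row, where $j$ is the number of padding letters of the earlier cell.

Each player chooses a *table*, with one bit per cell, and a *challenge*, which is a pair of cells $C,C'$. Every row of the table must have a $1$ in a positive cell or a $0$ in a negative cell. The learner loses if its choice is illegal, and otherwise wins if the adversary's choice is illegal. For legal choices, a player's score is
$$\varepsilon\cdot[\text{the opponent's table differs at }C\text{ and }C']-(\rho(C)-\rho(C'))^2.$$

The learner's score minus the adversary's score, call it $D$, is a signed sum of ten probabilities of events which the referee can sample. The referee selects one of sixteen slots uniformly, ten of which hold these events. If the selected event occurs, its sign determines the winner. In all other cases a fair coin does. So the learner wins with probability $1/2+D/32$. As $D$ is antisymmetric in the legal choices, the minimax theorem shows that every basic board has value at least $1/2$.

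Let $\varphi$ be a CNF formula without empty or tautological clauses. Increase $m$ to a power of two, so that $\varphi$ has at most $m$ variables and $m$ clauses. Form a basic board with one row per clause and $m$ cells per row, whose signs describe the clause. Give each cell $\log m$ padding letters, and arrange that $\varepsilon=1/(16m^2)$. For cells in different columns,
$$|\rho(C)-\rho(C')|\ge(1-1/m)^m/m\ge1/(4m).$$

Suppose that $\varphi$ is satisfiable. Let the adversary write one satisfying assignment in every row, and challenge two independently random rows in one random column. The learner's score is then at most $0$. If the learner's table has two different rows, the adversary's expected score is at least $\varepsilon/m^3$. A legal table with equal rows is a satisfying assignment. So a move which does not display such an assignment wins with probability at most $1/2-\delta_0$, where $\delta_0=1/(512m^5)$.

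*Amplification.* For a monotone read-once formula $F$, let $F(u)$ be the probability that it is true when its leaves are independently true with probability $u$. Put $k=\lceil m^\theta\rceil$. Following [1, 4], we construct for large $m$ a formula of size $2^{O(k)}$, and of a depth depending only on $\theta$, such that
$$F(1/2)\ge1-2^{-k^2},\qquad F(1/2-\delta_0)\le k^22^{-k^2}.\tag{5}$$

Write $p_0$ and $p_1$ for these two probabilities for the current formula, and start from a single leaf. Suppose that $p_0\in[1/2,3/4]$ and $p_1\le(1-\delta)p_0$. Take the disjunction of $N=\lceil p_0^{-k}\rceil$ conjunctions of $k$ copies. For large $k$, the new $p_0$ is close to $1-1/e$, and so again lies in $[1/2,3/4]$. The function $1-(1-u)^N$ has derivative at least $N/4$ on $[0,p_0^k]$, and
$$p_0^k-p_1^k\ge p_0^k\min(1,k\delta)/2.$$
So $\delta$ may be replaced by $\min(1,k\delta)/8$. After $\lceil6/\theta\rceil+1$ steps we have $\delta=1/8$.

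Next take the disjunction of $\lceil kp_0^{-k}\rceil$ conjunctions of $k$ copies. This gives $p_0\ge1-e^{-k}$ and $p_1\le(k+1)e^{-k/8}\le1/2$. A final disjunction of $k^2$ conjunctions of $k^2$ copies gives (5). The construction takes time $2^{O(k)}$.

*The class.* A board of the final game is a monotone formula $F$ of at most this depth, with arbitrary basic boards at its leaves. The learner has two options.

- It plays the basic games, and wins if their outcomes make $F$ true.
- It has a fair coin tossed at each leaf, and wins if these coins make $F$ false.

On every board, independent optimal play at the leaves secures $F(1/2)$ in the first option, and the second secures $1-F(1/2)$. So the value is at least $1/2$. By (1) and Theorem 6, the resulting class $\mathbf I$ is robustly learnable with $O(n)$ queries.

Suppose that $\mathbf I$ has a polynomial-time learner. Given $\varphi$, let $p$ be the formula of (5) with the basic board for $\varphi$ at every leaf. Then $|p|\le2^{O(k)}$. Run the learner up to its time bound against the default responses from the proof of Theorem 6. These responses and their associated moves are computable in polynomial time, by searching products of automata. We obtain a list of $2^{O(k)}$ moves which together beat all adversary moves but at most one.

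If $\varphi$ is satisfiable, let the adversary use the above strategy independently at all leaves, with uniform coin bits. No single move has probability above $1/2$ under this strategy. So some move in the list wins with probability at least $2^{-O(k)}$. By (5) and monotonicity, a move which displays a satisfying assignment at no leaf wins with probability at most $k^22^{-k^2}$. Hence, for large $m$, the list contains a satisfying assignment whenever one exists. Checking all tables in the list decides $\varphi$ in time $2^{O(m^\theta)}$. □

## 9 Conclusion

The conditions of [16] decide whether an automatic class is robustly learnable from queries. Theorem 12 shows that no decidable condition, and hence no first-order one, can do the same for learnability from polynomially many queries. The exponents of query complexity are rational and computable for sparse classes. In general they fill all limit-recursive values from $1$ upwards, and robustness places no further restriction on them.

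Three questions remain. Below exponent $1$, Theorem 17 gives rationality for all types of queries, but we have shown that every rational occurs only for membership queries. We have not determined the constants $\gamma$ for which a rate $2^{(\gamma+o(1))n}$ occurs. Finally, we do not know whether the separation in Theorem 20 follows from $\mathrm P\ne\mathrm{NP}$ alone.
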